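# Nearly optimal offline communication plans for fully actuated plants among polyhedral obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many communications a networked control system needs in order to reach a target at a given time while avoiding obstacles. The plant is nonlinear, continuous-time, fully actuated and of order one or two. Its input is bounded, and a bounded disturbance enters through the input channel. The free-space may be non-convex and is described by $H$ hyperplanes. Suppose that a self-triggered strategy succeeds with at most $N$ communications in the worst case. We prove that, for any strictly smaller disturbance bound, a *single* reference trajectory and $O((N+N_0)\log H)$ communication times *fixed in advance* also succeed. The logarithm cannot be improved. Against arbitrary event-triggered strategies, the same statement holds with a fixed power of $\log H$. The term $N_0$ accounts for a maximal sampling period and for the initial clearance, and the constants do not depend on the obstacles. The proofs bound the number of communications from both sides by a clearance-weighted length of one disturbance-free trajectory.

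## I. Introduction

When a feedback loop is closed over a network, each exchange between the plant and the controller costs energy and bandwidth. Two families of methods reduce the number of exchanges by choosing their times online [2]. In *self-triggered control*, each communication determines the time of the next one. In *event-triggered control*, a sensor watches the state continuously and decides when to report it.

What these online decisions gain is understood for several unconstrained problems. Event-triggering lowers the variance of a scalar stochastic plant [3]. For linear plants and under mild assumptions, it cannot improve both the $\ell_2$ gain and the worst-case rate of optimal periodic control [4].

This paper concerns the following question: "how many communications does it take to guarantee *reachability* and *safety* in a non-convex free-space, and how many are wasted by fixing the route and the schedule beforehand?"

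Hashimoto and Dimarogonas [1] proposed an architecture for such tasks. A motion planner supplies one reference trajectory, and a scalar bound on the tracking error yields an offline or a self-triggered schedule. Their conditions are sufficient, and they leave the choice of the reference open. For linear plants with convex constraints, schedules and affine controllers can be designed together by mixed-integer programming [5]. Related designs minimize the number of messages [6] or switch between sampling rates [7]. Self-triggered controllers for nonlinear plants can be built from state-space abstractions [8]. To our knowledge, none of these works bounds the loss of the architecture in [1] against all online strategies. The loss could plausibly be very large, since an online strategy may choose a different route for each disturbance.

We bound this loss for fully actuated continuous-time plants of order one or two, with matched disturbances and a fixed final time. Let $N_{\rm off}$, $N_{\rm self}$ and $N_{\rm event}$ be the least worst-case numbers of communications for offline plans with one reference, self-triggered strategies and event-triggered strategies. For obstacles described by $H$ hyperplanes and disturbance bounds $\varepsilon'<\varepsilon$, we prove

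$$
\begin{aligned}
N_{\rm off}(\varepsilon')&\le C\,\ln(2H)\,\big(N_{\rm self}(\varepsilon)+N_0\big),\\
N_{\rm off}(\varepsilon')&\le C\,\ln^{39}(2H)\,\big(N_{\rm event}(\varepsilon)+N_0\big).
\end{aligned}\tag{1}
$$

The term $N_0$ is defined in (5). The constant $C$ depends only on the plant and on $\varepsilon-\varepsilon'$, however narrow the passages are. The first bound has the optimal order in $H$. In the second, at least one logarithm is necessary, and we have not determined the best exponent.

Both bounds pass through a *clearance length* of the reference. It is a dynamic version of quasihyperbolic length [10], which has also been used to measure path quality [11]. The main difficulty is that a run of an online strategy can come arbitrarily close to an obstacle at the cost of one communication, as in the guarded moves of [9]. Such a run is useless as a reference. We construct a disturbance under which every close approach can be bypassed at all but a few scales. The construction borrows the penalization idea of Ekeland [13] and the halving idea of prune-and-search [14]. Our count of scales resembles the analysis of compressed quadtrees [15], and the tracking law is a sampled form of Gutman's min-max law [12].

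Section II formulates the problem. Section III turns a reference into an offline plan, and Section IV extracts a reference from an online strategy. Section V gives the examples that force the logarithm, and Section VI concludes.

**Notations.** The Euclidean norm and its operator norm are written $\|\cdot\|$. A *dyadic* number is an integer power of two. Signals are measurable, and bounds on them hold almost everywhere.

## II. Problem formulation

### A. Plant dynamics, free-space

The plant is

$$
\dot x=Ax+B\big(F(x)+G(x)(u+w)\big),\qquad x(0)=x_0\in\mathbb R^n, \tag{2}
$$

with input $\|u\|\le1$ and disturbance $w$. In order one, $A=0$ and $B=I$. In order two, $x=(q,\dot q)$, $Ax=(\dot q,0)$ and $Bf=(0,f)$. In both cases $A^2=0$. The final time is $T>0$.

**Assumption 1.** The maps $F,G$ are $\Lambda$-Lipschitz, $G$ is invertible, and $\|F\|,\|G\|,\|G^{-1}\|\le g$.

We fix $\tau\in(0,T]$ with $\Lambda\max(\tau,\tau^2)\le1$. For single and double integrators one can take $\tau=T$.

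The task is to keep $(t,x(t))$ outside an obstacle set $\mathcal O\subset[0,T]\times\mathbb R^n$.

**Assumption 2.** The set $\mathcal O$ is closed and does not contain $(0,x_0)$. Membership in $\mathcal O$ is determined by the signs, in $\{-,0,+\}$, of $H$ affine functions of $(t,x)$ whose zero sets are distinct hyperplanes.

For an open polyhedral free-space $\mathcal X$ and target $\mathcal X_F$, neither necessarily convex, take

$$
\mathcal O=([0,T]\times\mathcal X^c)\cup(\{T\}\times\mathcal X_F^c).
$$

A *flat* is a nonempty intersection of two of the $H$ hyperplanes. There are at most $H^2$ flats, each of codimension two.

### B. Clearance length

For $s>0$, let $D_s=sI$ in order one and $D_s=\operatorname{diag}(s^2I,sI)$ in order two. Put

$$
|z|_s=\|D_s^{-1}z\|_\infty,\qquad \langle z\rangle=\inf\{s>0:|z|_s\le1\}.
$$

Roughly, $\langle z\rangle$ is the time that a unit disturbance needs to create the error $z$. It satisfies the triangle inequality. If $\langle z\rangle\le s$, then

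$$
|z|_s\le \langle z\rangle/s,\qquad \langle z\rangle\le s\sqrt{|z|_s}. \tag{3}
$$

For a continuous path $y$, define its *clearance*

$$
d_y(t)=\inf\{\langle z\rangle:(t,y(t)+z)\in\mathcal O\}\in[0,\infty].
$$

This function is lower semicontinuous.

A *trajectory of level $b$* is a solution of (2) whose *effective input* $u+w$ has norm at most $b$. A *reference* is a trajectory on $[0,T]$ that starts at $x_0$.

**Definition 1.** The *clearance length* of a reference $y$ is

$$
J(y)=\int_0^T\frac{dt}{\ell_y(t)},\qquad 
\ell_y(t)=\min\Big\{\tau,\ \inf_{t'\in[0,T]}\big(|t-t'|+d_y(t')\big)\Big\}. \tag{4}
$$

We write $J^*(b)$ for the infimum of $J$ over references of level $b$.

The function $\ell_y$ is 1-Lipschitz, and $J(y)\ge1$.

Fix $\ell_0\in(0,\tau]$ such that every reference of level one has clearance at least $\ell_0$ on $[0,\ell_0]$. Such a number exists by Assumption 2. Set

$$
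N_0=T/\tau+\ln(\tau/\ell_0). \tag{5}
$$

### C. Overview of the communication strategies

The first communication occurs at time zero. At each communication, the controller learns the whole past and sends a *packet*, that is, an input signal for all future times. The plant applies it until the next communication, which occurs strictly later or never. No communications occur after $T$.

- In an *event-triggered* strategy, each communication time is any non-anticipating function of $w$. Thus, if it equals $t$ for one disturbance, it equals $t$ for every disturbance that agrees with that one up to $t$.
- In a *self-triggered* strategy, the next time is chosen together with the packet.
- In an *offline plan*, all times are fixed beforehand and each packet depends only on the state just received. Moreover, there are one reference $y$ and obstacle-free convex sets $\mathcal T(t)\ni y(t)$ such that every run satisfies $x(t)\in\mathcal T(t)$.

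### D. Problem formulation

**Definition 2.** A strategy is *valid for $\varepsilon$* if its run avoids $\mathcal O$ whenever $\|w\|\le\varepsilon$. Its cost is the supremum of the number of communications over these disturbances. The least costs in the three classes are $N_{\rm event}(\varepsilon)\le N_{\rm self}(\varepsilon)\le N_{\rm off}(\varepsilon)$, possibly infinite.

**Problem 1.** Relate these numbers to the geometry of $\mathcal O$, and design an offline plan whose cost is close to that of the best online strategy.

From now on we fix $0<\varepsilon'<\varepsilon\le1$ and put

$$
\eta=(\varepsilon-\varepsilon')/8,\qquad a_1=1-\varepsilon+2\eta,\qquad a=1-\varepsilon+4\eta .
$$

Assumptions 1 and 2 are in force throughout. A *constant* depends only on $n$, $g$ and $\eta$. The letter $C$ denotes constants that may change from line to line.

## III. Control strategy

### A. Offline procedure

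Choose a reference $y$ of level $a$ with $J(y)<\infty$, and let $\hat u$ be its effective input. Then $\ell=\ell_y$ is positive on $[0,T]$. For a constant $\lambda\le1/2$, schedule communications in $[0,T)$ by

$$
t_0=0,\qquad t_{k+1}=t_k+\lambda\,\ell(t_k). \tag{6}
$$

### B. Control strategy

Since $(A,B)$ is controllable, some $P\succ0$ satisfies $A^{\mathsf T}P+PA-2PBB^{\mathsf T}P=-2I$. For a constant $\lambda_1\le1/2$, put

$$
S=\lambda_1\ell,\qquad \xi=D_S^{-1}(x-y),\qquad p=B^{\mathsf T}P\xi .
$$

The packet sent at $t_k$ is

$$
u(t)=\hat u(t)-(1-a)\frac{\phi_k(t)}{\|\phi_k(t)\|},\qquad \phi_k(t)=G(y(t))^{\mathsf T}p(t_k), \tag{7}
$$

where the fraction is zero if $\phi_k=0$. It satisfies $\|u\|\le1$.

**Theorem 1.** For suitable constants $\lambda,\lambda_1$, (6) and (7) form an offline plan that is valid for $\varepsilon'$ and has at most $CJ(y)$ communications. Hence $N_{\rm off}(\varepsilon')\le CJ^*(a)$.

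*Proof.* Let $W$ be the diagonal matrix of the exponents in $D_s$. Almost everywhere,

$$
S\dot\xi=A\xi+B\big(G(y)(u-\hat u+w)+\delta\big)-\dot S\,W\xi,
$$

where $\|\delta\|\le3\Lambda\|x-y\|\le3\|\xi\|$ and $|\dot S|\le\lambda_1$. Since $1-a=\varepsilon'+4\eta$, we have $\phi_k^{\mathsf T}(u-\hat u+w)\le-4\eta\|\phi_k\|$. Thus $V=\xi^{\mathsf T}P\xi$ satisfies

$$
\tfrac S2\dot V\le-(1-\lambda_1\|PW\|)\|\xi\|^2+\|p\|\Big(\|p\|+3\|\xi\|-\frac{4\eta}g\Big)+C\|\xi-\xi(t_k)\| .
$$

Choose $\lambda_1$ with $\lambda_1\|PW\|\le1/2$. Choose $\nu>0$ such that $V\le\nu$ implies $\|\xi\|\le1$ and makes the middle term nonpositive.

As long as $V\le\nu$, we have $\|\dot\xi\|\le C/S$. Since $S\ge S(t_k)/2$ on $[t_k,t_{k+1}]$, this gives $\|\xi-\xi(t_k)\|\le C\lambda/\lambda_1$. For small $\lambda$, it follows that $\dot V<0$ when $\nu/2\le V\le\nu$. As $V(0)=0$, the value $\nu$ is never reached.

Therefore $\langle x-y\rangle\le S<d_y$, which describes an obstacle-free box around $y(t)$. Finally, each complete step of (6) contributes at least $\lambda/2$ to $J(y)$. ∎

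## IV. Communication strategy

We now bound $J^*(a)$ in terms of the cost of an online strategy. We select one run of the strategy and repair it until it is a good reference.

### A. Deriving the deviation model

A *deviation* is a solution of $\dot e=Ae+Bv$, and its *amplitude* is $\operatorname{ess\,sup}\|v\|$. A *curve* is a solution of $\dot\gamma=A\gamma+Bf$ with $\|f\|\le3g$. A trajectory of level one plus a deviation of amplitude at most one is a curve. Two curves differ by a deviation of amplitude at most $6g$.

The *chart* at $p=(t_p,x_p)$ and scale $s$ is the affine bijection

$$
\chi_{p,s}(t,x)=(\sigma,\xi)=\Big(\frac{t-t_p}{s},\ D_s^{-1}\big(x-x_p-(t-t_p)Ax_p\big)\Big).
$$

Because $A^2=0$, a curve satisfies $d\xi/d\sigma=A\xi+Bf$ in every chart. So a curve whose coordinates are bounded by a constant at one $\sigma\in[-3,3]$ is bounded and Lipschitz, by constants, on all of $[-3,3]$. Fix a constant $R$ such that curves through $p$ satisfy $\|\xi\|_\infty\le R-1$ there, and put

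$$
Q(p,s)=\chi_{p,s}^{-1}\big([-1,1]\times[-R,R]^n\big).
$$

**Lemma 1.** There are constants $C_0\ge1$ and $\alpha\in(0,1]$ with the following properties.

- **(P.1)** If a deviation of amplitude $b$ vanishes at one end of an interval of length $h\le s$, then $|e|_s\le bh/s$ on that interval.
- **(P.2)** On an interval of length $s$, some deviation joins any $z$ to any $z'$ with both its amplitude and $|e|_s$ at most $C_0(|z|_s+|z'|_s)$.
- **(P.3)** Let $y$ be a trajectory of level one on an interval of length at most $2\tau$. Let $e$ have amplitude at most $\alpha$ and vanish at one end. Then $y+e$ is a trajectory whose effective input is within $\eta$ of that of $y$.
- **(P.4)** If $s'\le s$ and $\chi_{p,s}(p')$ is bounded by a constant, then $Q(p',s')$ lies within distance $Cs'/s$ of $p'$ in the chart $\chi_{p,s}$.

*Proof.* Integration gives (P.1). For $s=1$, (P.2) follows from controllability. The substitution $(t,e)\mapsto(t/s,D_s^{-1}e)$ preserves amplitudes and gives the general case.

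For (P.3), if $\hat u$ is the effective input of $y$, the required change is

$$
G(y+e)^{-1}\big[v+F(y)-F(y+e)+(G(y)-G(y+e))\hat u\big].
$$

Its norm is at most $g(\alpha+2\Lambda\|e\|)\le C\alpha$, by (P.1) and the choice of $\tau$.

For (P.4), write $\chi_{p,s}(p')=(\sigma',\xi')$ and $r=s'/s$. The point with coordinates $(\sigma,\xi)$ in $\chi_{p',s'}$ has coordinates $(\sigma'+r\sigma,\ \xi'+r\sigma A\xi'+D_r\xi)$ in $\chi_{p,s}$. ∎

Fix a strategy that is valid for $\varepsilon$ and has finite cost $N$. Call its communication times and all multiples of $\tau$ *events*. At an event $t^-$, let $u$ be the packet in force. Let $\bar x$ be the trajectory from $x(t^-)$ with effective input $(1-\varepsilon+\eta)u$.

Take any deviation $e$ of amplitude at most $\alpha$ with $e(t^-)=0$. By (P.3), $\bar x+e$ is a trajectory of level $a_1$ on $[t^-,t^-+2\tau]$. While $u$ remains in force, this trajectory is produced by the admissible disturbance

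$$
w=-(\varepsilon-\eta)u+\tilde w,\qquad\|\tilde w\|\le\eta. \tag{8}
$$

We follow it until the next event $t^+$ and then choose a new deviation. By non-anticipation, later choices do not alter earlier events. We obtain a run of level $a_1$ on $[0,\infty)$ that avoids $\mathcal O$.

Denote its events by $0=t_0<t_1<\cdots$, and let $t_M$ be the first multiple of $\tau$ that is at least $T$. Then $M\le N+T/\tau+1$.

### B. Turning a run into a reference

Let $\kappa,\theta,\mu\in(0,1)$ with $\mu$ dyadic, and let $m\ge1$.

**Definition 3.** The piece of the run on $[t^-,t^+]$ is *regular* if the following conditions hold.

- **(C.1)** We have $d_x(t)\ge\theta\min(t-t^-,t^+-t)$ on the whole piece, and $d_x(t)\ge\kappa(t-t^-)$ on its first half.
- **(C.2)** With at most $m$ exceptions, every dyadic $s<(t^+-t^-)/8$ has the following property. Let $y$ be any extension of the piece to time $t^++3s$ that has level $a_1$, avoids $\mathcal O$, and satisfies
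$$
d_y(t)\ge\kappa(t-t^+-\mu s)\qquad(t\ge t^+). \tag{9}
$$
Then on the *window* $[t^+-3s,t^++3s]$, some trajectory of level $a$ has the same endpoints as $y$ and clearance at least $\theta s$.

We call the last trajectory a *bypass*. It removes a close approach, together with any cluster of communications that follows it.

**Lemma 2.** If every piece is regular, then

$$
J^*(a)\le C\theta^{-1}\big(M(m+\ln(1/\mu))+\ln(\tau/\ell_0)\big).
$$

*Proof.* Let $E$ be the set of events and $h_i=t_i-t_{i-1}$. For $1\le i\le M$ and dyadic $s<h_i/8$, call $(i,s)$ *crowded* if $(t_i+\mu s,t_i+8s]$ contains an event.

*Counting crowded pairs.* Give a gap of length $h$ the nonnegative weight

$$
\min\{1,h/(\mu s)\}-\min\{1,h/(16s)\}.
$$

If $(i,s)$ is crowded, the gaps from $t_i$ to such an event have total length in $(\mu s,8s]$. Their total weight is therefore at least $1/2$. For fixed $s$, different indices use different gaps, because $h_i>8s$. Only the first $M$ gaps can be used. The weight of one gap, summed over all dyadic $s$, telescopes to $\log_2(16/\mu)$. Hence there are at most $2M\log_2(16/\mu)$ crowded pairs.

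Let $r_i$ be the largest dyadic $s<h_i/8$ that is neither crowded nor exceptional for the piece ending at $t_i$. The count gives

$$
\sum_{i=1}^M\log_2(h_i/r_i)\le M\big(4+m+2\log_2(16/\mu)\big). \tag{10}
$$

*Inserting bypasses.* At $t^+=t_i$ and $s=r_i$, the run satisfies (9). Indeed, the piece starting at the last event in $[t_i,t_i+\mu s]$ ends after $t_i+8s$, so (C.1) applies to its first half.

Examine the windows in order of decreasing $r_i$. Keep a window if it is disjoint from those already kept, and insert its bypass. This gives a trajectory $y$ of level $a$ from $x_0$ with

$$
d_y(t)\ge\tfrac\theta3\operatorname{dist}(t,E).
$$

Each window $i$ meets a kept window $k$ with $r_k\ge r_i$. Then $|t_i-t_k|\le6r_k$, which forces $t_i\in[t_k,t_k+\mu r_k]$.

*Estimating the length.* The function

$$
f(t)=\min\Big\{\tau,\ \inf_{t'\in[0,T]}\big(|t-t'|+3d_y(t')/\theta\big)\Big\}
$$

is 1-Lipschitz, and $\ell_y\ge\theta f/3$. With $f_i=f(t_i)$, the preceding step gives

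$$
f\ge\operatorname{dist}(\cdot,E),\qquad f_i\ge r_i\ \ (i\ge1),\qquad f_0\ge\ell_0 .
$$

If $t_i$ is the event nearest to $t$, it follows that $f(t)\ge(f_i+|t-t_i|)/3$. Using also $f_{i-1}\le f_i+h_i$, we get

$$
\int_{t_{i-1}}^{t_i}\frac{dt}f\le3\ln\Big(1+\frac{h_i}{f_{i-1}}\Big)+3\ln\Big(1+\frac{h_i}{f_i}\Big)\le6\ln\Big(1+\frac{2h_i}{r_i}\Big)+3\ln\frac{f_i}{f_{i-1}} .
$$

Summing over $i$ and applying (10) proves the claim. ∎

The next lemma provides a bypass away from the flats.

**Lemma 3.** There is a constant $\kappa_0>0$ such that the following holds for $\kappa\le\kappa_0$. Let $y$ have level $a_1$ and avoid $\mathcal O$ on $[t^+-3s,t^++3s]$, where $s\le\tau$. Suppose that

$$
d_y(t)\ge\kappa|t-t^+|/2\quad\text{whenever}\quad |t-t^+|\ge\kappa^3s,
$$

and that no flat meets $Q=Q((t^+,y(t^+)),s)$. Then there is a bypass with clearance at least $\kappa^{12}s$.

*Proof.* We first show that the component $\Omega$ of $Q\setminus\mathcal O$ containing the graph of $y$ over $[t^+-s,t^++s]$ is convex. The section of each hyperplane by $Q$ is convex and meets no other hyperplane. By Assumption 2, it is either contained in $\mathcal O$ or disjoint from it.

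The set $\Omega$ lies strictly on one side of each hyperplane whose section is nonempty and contained in $\mathcal O$. Intersect $Q$ with these open sides to obtain a convex set $\Omega'\supset\Omega$. Suppose a segment in $\Omega'$ led from $\Omega$ into $\mathcal O$. Its first point in $\mathcal O$ would lie on one of those sections, which is impossible. Hence $\Omega'=\Omega$.

Work in the chart of $Q$, and let $\bar y(\sigma)$ be the chord from $y(-1)$ to $y(1)$. By (3), the cubes of half-side $\kappa^2/5$ about $y(\pm1)$ lie in the corresponding slices of $\Omega$. By convexity, the same holds about every $\bar y(\sigma)$.

By (P.2), choose a deviation $e$ supported in $[-1,1]$ with $e(0)=\bar y(0)-y(0)$. Its amplitude, size and Lipschitz constant are at most $C$. We take $y+\kappa^9e$ as the bypass. For small $\kappa_0$, it has level $a$ by (P.3).

If $|\sigma|\le\kappa^3$, then $\|e-(\bar y-y)\|_\infty\le C\kappa^3\le\kappa^2/10$. By convexity, the cube of half-side $\kappa^{11}/10$ about $y+\kappa^9e$ lies in $\Omega$. So the clearance is at least $\kappa^{11}s/10$.

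If $|\sigma|\ge\kappa^3$, the clearance of $y$ is at least $\kappa^4s/2$. By (3), the perturbation reduces it by at most $s\sqrt{C\kappa^9}\le\kappa^4s/4$. ∎

### C. Comparison with self-triggered strategies

**Theorem 2.** Under Assumptions 1 and 2,

$$
J^*(a)\le C\ln(2H)\,\big(N_{\rm self}(\varepsilon)+N_0\big).
$$

*Proof.* For a self-triggered strategy, the next event $t^+$ is known at $t^-$. Put $h=t^+-t^-$. By (8) and validity, $\bar x+e$ avoids $\mathcal O$ on $[t^-,t^+]$ for *every* deviation of amplitude at most $\alpha$ with $e(t^-)=0$.

Let $\kappa=\min\{\kappa_0,\alpha/(2C_0)\}$, and use the chart at $(t^+,\bar x(t^+))$ and scale $h$. The projection of a flat to the $\xi$-space lies in a hyperplane. By comparing volumes, we can choose $\xi\in[-\kappa,\kappa]^n$ such that $(0,\xi)$ is at distance at least $1/(CH^2)$ from every flat.

Steer $e$ to $e(t^+)=D_h\xi$ with amplitude at most $\alpha/2$. By (P.2), the remaining amplitude can add, at any time $t\in(t^-,t^+]$, any $z$ with $|z|_{t-t^-}\le\kappa$. Thus $d_x(t)\ge\kappa(t-t^-)$ on the whole piece.

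By (P.4), no flat meets $Q((t^+,x(t^+)),s)$ when $s\le h/(CH^2)$. Take the largest dyadic $\mu\le\kappa^3/2$. Then Lemma 3 applies at all these scales to every extension satisfying (9). The piece is therefore regular with $\theta=\kappa^{12}$ and $m=C\ln(2H)$. Lemma 2 completes the proof. ∎

### D. Comparison with event-triggered strategies

An event-triggered strategy chooses $t^+$ after seeing the disturbance, so we can no longer select the endpoint of a piece. Instead we construct a curve that ends in a collision and is regular *wherever the strategy interrupts it*.

Let $K$ be the least dyadic number exceeding $C_1\ln(2H)$, where $C_1$ is a sufficiently large constant. In particular, $K$ dominates all other constants below.

**Lemma 4.** Let $\gamma$ be a continuous path, $\rho>0$ and $b=c-K\rho$. Suppose that $d_\gamma\ge\rho/2$ on $[b,c)$ and $d_\gamma(c)\le\rho$. Then there are a time $\zeta\in(b+\rho,b+2K\rho]$ and a deviation $e$, zero up to $b$ and of amplitude at most $2C_0/K$, such that

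$$
d_{\gamma+e}(\zeta)=0,\qquad d_{\gamma+e}(t)\ge(\zeta-t)/K^2\quad(b\le t\le\zeta). \tag{11}
$$

*Proof.* Consider deviations $e$ that are zero up to $b$, and times $\zeta\ge b$ with $(\zeta,\gamma(\zeta)+e(\zeta))\in\mathcal O$. Minimize

$$
\frac K{C_0}\operatorname{amplitude}(e)+\frac{\zeta-b}{K\rho}. \tag{12}
$$

By (3) and (P.2), the choice $\zeta=c$ allows a value at most $2$. A minimizer exists, because bounded sets of inputs are weak-* compact and $\mathcal O$ is closed. It has amplitude at most $2C_0/K$ and satisfies $\zeta-b\le2K\rho$.

On $[b,b+\rho]$, (P.1) and (3) give $\langle e\rangle\le\rho\sqrt{2C_0/K}\le\rho/4$. The clearance there is at least $\rho/4$. This proves $\zeta>b+\rho$, and also (11) on that interval.

Now let $b+\rho\le t<\zeta$, and suppose that $(t,\gamma(t)+e(t)+z)\in\mathcal O$ with $\langle z\rangle<(\zeta-t)/K^2$. Then $|z|_{t-b}<(\zeta-t)/(K^2\rho)$. Adding a deviation that steers from $0$ to $z$ raises the first term of (12) by less than $(\zeta-t)/(K\rho)$. The earlier collision lowers the second term by exactly that amount. This contradicts minimality. ∎

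Let $\gamma'=\gamma+e$ be a curve obtained from Lemma 4. We test whether the obstacle it hits can be passed at a dyadic scale $s\le\rho/2$.

For $\xi\in\Xi=[-K^{-5},K^{-5}]^n$, let $e_\xi$ be zero up to $\zeta-2s$, be given by (P.2) on $[\zeta-2s,\zeta-s]$, and equal $\exp(A(t-\zeta))D_s\xi$ afterwards. Its amplitude is at most $2C_0K^{-5}$. By (3) and (11),

$$
d_{\gamma'+e_\xi}\ge s/(2K^2)\quad\text{on }[\zeta-2s,\zeta-s]. \tag{13}
$$

**Definition 4.** The vector $\xi$ is *blocked* if $d_{\gamma'+e_\xi}(t)\le K^{-37}s$ for some $t\in[\zeta-s,\zeta+s]$. The scale $s$ is *impassable* if some cube of half-side $K^{-17}$ in $\Xi$ consists entirely of blocked vectors. Otherwise it is *passable*.

Passable scales will supply bypasses. Impassable scales allow us to discard flats.

**Lemma 5.** Let $s$ be impassable, and let a list of flats be given. There is a blocked $\xi$ such that at least half of these flats are farther than $K^{-35}$ from the graph of $\gamma'+e_\xi$ over $[\zeta-s,\zeta+s]$. Distances are measured in the chart at $(\zeta,\gamma'(\zeta))$ and scale $s$.

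*Proof.* Put $\omega=K^{-17}$ and $\vartheta=K^{-35}$. Draw $\xi$ uniformly from a blocked cube. In the chart, the graph is

$$
\Gamma(\sigma,\xi)=(\sigma,\ \gamma'(\sigma)+\exp(A\sigma)\xi),\qquad|\sigma|\le1 .
$$

The map $\Gamma$ preserves volume. Its image is covered by $C/\omega$ balls of radius $C\omega$. The $2\vartheta$-neighborhood of a flat meets each ball in volume at most $C\vartheta^2\omega^{n-1}$. So the expected time that the graph spends in this neighborhood is at most $C\vartheta^2/\omega^2$.

A graph that comes within $\vartheta$ of the flat spends time at least $\vartheta/C$ in the neighborhood, because it is $C$-Lipschitz. This therefore has probability at most $C\vartheta/\omega^2=C/K\le1/2$. Averaging over the list proves the claim. ∎

We now choose the curve at an event $t^-$.

**Algorithm 1.** Start with $\gamma=\bar x$ and the list $\mathcal L$ of all flats. Let $c_1>t^-$ be the first time with $d_{\bar x}(c_1)\le(c_1-t^-)/K^2$, and set $\rho_1=(c_1-t^-)/K^2$. If there is no such time, return $\gamma_*=\bar x$ and $\zeta_*=\infty$. Otherwise repeat the following for $j=1,2,\ldots$

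1. Apply Lemma 4 to $(\gamma,c_j,\rho_j)$. This gives $b_j$, $\zeta_j$ and a curve $\gamma_j$.
2. If $\mathcal L$ is empty, or every dyadic $s\le\rho_j/2$ is passable, set $s_j=0$ and return $\gamma_*=\gamma_j$, $\zeta_*=\zeta_j$.
3. Otherwise let $s_j$ be the largest impassable scale. Choose $\xi$ by Lemma 5, set $\gamma=\gamma_j+e_\xi$, and delete the distant flats from $\mathcal L$.
4. Set $\rho_{j+1}=K^{-37}s_j$. Let $c_{j+1}$ be the first time in $[\zeta_j-s_j,\zeta_j+s_j]$ at which $d_\gamma\le\rho_{j+1}$.

The hypothesis of Lemma 4 holds at the first stage by the choice of $c_1$. At later stages it holds by (13) and Step 4.

There are at most $2+2\log_2H$ stages, and each adds at most $4C_0/K$ to the amplitude. For large $C_1$, all curves in the construction, including the test curves, thus differ from $\bar x$ by deviations of amplitude at most $\alpha$. In particular, the run can follow $\gamma_*$. Since the strategy is valid, the next event satisfies $t^+<\zeta_*$.

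**Theorem 3.** Under Assumptions 1 and 2,

$$
J^*(a)\le C\ln^{39}(2H)\,\big(N_{\rm event}(\varepsilon)+N_0\big).
$$

*Proof.* We show that every piece produced by Algorithm 1 is regular with

$$
\kappa=K^{-2},\qquad\mu=K^{-7},\qquad\theta=K^{-37}/4,\qquad m=CK\ln K. \tag{14}
$$

Lemma 2 then gives the theorem. We verify (C.1) here and (C.2) in the Appendix.

The case $\zeta_*=\infty$ is immediate. Otherwise, $|\zeta_{j+1}-\zeta_j|\le(1+K^{-36})s_j$ and $s_{j+1}\le K^{-37}s_j$. Also $b_j<\zeta_j-2s_j\le b_{j+1}$ at each stage but the last. Consequently,

$$
|\zeta_*-\zeta_j|\le2s_j,\qquad\gamma_*=\gamma_j\ \text{ up to time }\zeta_j-2s_j. \tag{15}
$$

The clearance of $\gamma_*$ has the following lower bounds.

- On $[t^-,b_1]$, it is at least $(t-t^-)/K^2$.
- On $[b_j,\zeta_j-2s_j]$, it is at least $(\zeta_j-t)/K^2\ge(\zeta_*-t)/(2K^2)$, by (11) and (15).
- On $[\zeta_j-2s_j,b_{j+1}]$, it is at least $K^{-37}s_j\ge\theta(\zeta_*-t)$, by (13) and Step 4.

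Hence

$$
d_{\gamma_*}(t)\ge\theta\min(t-t^-,\zeta_*-t). \tag{16}
$$

Finally, $\zeta_*-t^-\le(1+2/K)(c_1-t^-)$ and $b_1-t^-=(1-1/K)(c_1-t^-)$. So the first half of $[t^-,t^+]$ ends before $b_1$. This proves (C.1). ∎

### E. Discussion on the bounds

Theorems 1–3 together prove (1). They also identify the cost that the motion planner should minimize. If a reference of level $a$ is within a given factor of minimizing (4), its plan satisfies (1) up to the same factor. That minimization involves neither disturbances nor schedules, although it remains non-convex and we make no claim about its complexity.

If the competing strategy communicates at least once in each interval of length $\tau$, the term $T/\tau$ in (5) is absorbed by its cost. For single and double integrators this term can be taken to be one. The remaining term depends only on the clearance at the start.

## V. Illustrative examples

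Both examples use $\dot x=u+w$, $\tau=T$ and $\ell_0=1/2$. They have a parameter $\delta=1/k$, with $k\ge4$ an integer. In both, $H=\Theta(1/\delta)$ and $N_0$ is bounded.

### A. Self-triggered case

Let $n=1$, $x_0=0$, $T=1$ and $\varepsilon=1/4$. The final state must avoid the grid $\delta\mathbb Z\cap[-2,2]$.

Apply $u=0$, communicate at time $1-\delta$, and then steer to the nearest midpoint of the grid. The final error is at most $\delta/4$. Hence $N_{\rm self}(\varepsilon)\le2$.

An offline plan must bring all runs into one cell of the grid, since $\mathcal T(1)$ is convex. Let its times before $T$ be $t_0,\ldots,t_{N-1}$, and put $t_N=1$ and $R_i=1-t_i$.

The disturbances $\pm\varepsilon'$ on $[t_i,t_{i+1}]$ separate two runs by $2\varepsilon'(R_i-R_{i+1})$. With zero disturbance afterwards, the inputs can remove at most $2R_{i+1}$ of this separation. What remains must be less than $\delta$, so

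$$
R_i+\delta\le(1+1/\varepsilon')(R_{i+1}+\delta).
$$

Therefore $N_{\rm off}(\varepsilon')\ge\ln(1/\delta)/\ln(1+1/\varepsilon')$. The first bound in (1) has the optimal order in $H$.

### B. Event-triggered case

This example has static planar obstacles and a convex target. Its lower bound applies to every self-triggered strategy, with any number of routes.

Let $x_0=(-1,0)$, $T=3$, $\varepsilon=1/10$ and $\mathcal X_F=\{x_1>0\}$. The obstacles are the segments $\{0\}\times[2j\delta,(2j+1)\delta]$ with $|j|\le3k$. They form a fence.

Apply $u=(1,0)$, and communicate when $x_1=-2\delta$. Then apply the constant unit input pointing at the center of the nearest gap. Its first component is at least $2/\sqrt5$. The state crosses the fence once, within time $2.6\delta$ and within distance $0.3\delta$ of that center. Hence $N_{\rm event}(\varepsilon)\le2$.

Now take a self-triggered strategy that is valid for $\varepsilon'$. Suppose that at a communication the state is at distance $L\ge\delta/\varepsilon'$ to the left of the fence. The undisturbed motion cannot reach the fence by the next communication or by time $T$, whichever comes first. If it did, a constant lateral disturbance would move it onto an obstacle.

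So another communication must occur, after some time $h$. The disturbance $(-\varepsilon',0)$ then leaves the state at distance at least $\max(\varepsilon'h,L-h)\ge\varepsilon'L/2$. Iterating gives

$$
N_{\rm off}(\varepsilon')\ge N_{\rm self}(\varepsilon')\ge\frac{\ln(\varepsilon'/\delta)}{\ln(2/\varepsilon')} .
$$

## VI. Conclusion and future work

For fully actuated plants of order one or two with matched disturbances, we have bounded the cost of fixing both the route and the schedule in advance. After an arbitrarily small reduction of the disturbance bound, and up to the term $N_0$, the loss against self-triggered strategies is logarithmic in the number of hyperplanes. This order is sharp. Against event-triggered strategies, the worst-case loss is at least logarithmic and at most polylogarithmic.

The best exponent in Theorem 3 remains open. Ours is large because all stages of Algorithm 1 share one disturbance budget, and we have not optimized it. Plants of higher order would require a replacement for Lemma 3, since their charts are no longer affine. Underactuated plants and unmatched disturbances, which the discrete-time model of [1] allows, also remain to be treated.

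## References

[1] K. Hashimoto and D. V. Dimarogonas, "Synthesizing communication plans for reachability and safety specifications," arXiv:1902.07461, 2019.

[2] W. P. M. H. Heemels, K. H. Johansson, and P. Tabuada, "An introduction to event-triggered and self-triggered control," in *Proc. IEEE CDC*, 2012.

[3] K. J. Åström and B. M. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," in *Proc. IEEE CDC*, 2002.

[4] D. J. Antunes and J. P. Hespanha, "Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate," arXiv:2310.17033, 2023.

[5] A. Aspeel, K. Rutledge, R. M. Jungers, B. Macq, and N. Özay, "Optimal control for linear networked control systems with information transmission constraints," arXiv:2109.10666, 2021.

[6] A. Aspeel, J. Nylof, J. S. Li, and N. Ozay, "A low rank approach to minimize sensor-to-actuator communication in finite horizon output feedback," arXiv:2311.08998, 2023.

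[7] S. Schutz, C. Vallon, and F. Borrelli, "An adaptive-sampling control framework for constrained linear systems with robust safety guarantees," arXiv:2609.22703, 2026.

[8] K. Hashimoto, A. Saoud, M. Kishida, T. Ushio, and D. V. Dimarogonas, "A symbolic approach to the self-triggered design for networked control systems," *IEEE Control Systems Letters*, vol. 3, 2019.

[9] T. Lozano-Pérez, M. T. Mason, and R. H. Taylor, "Automatic synthesis of fine-motion strategies for robots," *International Journal of Robotics Research*, vol. 3, 1984.

[10] F. W. Gehring and B. P. Palka, "Quasiconformally homogeneous domains," *Journal d'Analyse Mathématique*, vol. 30, 1976.

[11] R. Wein, J. van den Berg, and D. Halperin, "Planning high-quality paths and corridors amidst obstacles," *International Journal of Robotics Research*, vol. 27, 2008.

[12] S. Gutman, "Uncertain dynamical systems: a Lyapunov min-max approach," *IEEE Transactions on Automatic Control*, vol. 24, 1979.

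[13] I. Ekeland, "On the variational principle," *Journal of Mathematical Analysis and Applications*, vol. 47, 1974.

[14] N. Megiddo, "Linear programming in linear time when the dimension is fixed," *Journal of the ACM*, vol. 31, 1984.

[15] S. Har-Peled, *Geometric Approximation Algorithms*, American Mathematical Society, 2011.

## Appendix

*(Proof of (C.2) in Theorem 3.)* We use the parameters (14). Put $h=t^+-t^-$ and $\Delta=\zeta_*-t^+\in(0,\infty]$. We construct a bypass for each dyadic $s<h/8$ that satisfies either

$$
s\le\frac\theta K\min(h,\Delta) \tag{17}
$$

or, for some stage $j$,

$$
\frac4\mu\max(s_j,\Delta)\le s\le\frac{\rho_j}4. \tag{18}
$$

First we count the other scales. At most $C\ln K$ scales fail (17) while being smaller than $4\Delta/\mu$. If $\Delta=\infty$, there are no others. Otherwise $h\le2K^2\rho_1$, so at most $C\ln K$ scales exceed $\rho_1/4$. Between consecutive stages, we lose only the scales between $\rho_{j+1}/4=K^{-37}s_j/4$ and $4s_j/\mu$, again at most $C\ln K$. There are at most $K$ stages, so the total is at most $CK\ln K$.

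Let $y$ be an extension as in (C.2). It agrees with $\gamma_*$ up to $t^+$.

**Case 1: (17) holds.** By (16), $\gamma_*$ has clearance at least $Ks/8$ on the window. By (P.1), $\langle y-\gamma_*\rangle\le Cs$ there. So $y$ itself has clearance at least $s$ and serves as the bypass.

**Case 2: (18) holds, and the algorithm stops at stage $j$ with $\mathcal L$ empty.** Since $\Delta\le s\le\rho_j/4$, the window starts after $b_j$. Thus (11) and (9) give the clearance hypothesis of Lemma 3, as $2\mu\le\kappa^3$.

It remains to show that no flat meets $Q(p,s)$, where $p=(t^+,y(t^+))$. Any flat was deleted at some stage $i<j$. In the chart used in Step 3 of that stage, it is farther than $K^{-35}$ from the point of $\gamma_i+e_\xi$ at time $c_{i+1}$.

The curves $\gamma_*$ and $\gamma_i+e_\xi$ agree at $b_{i+1}=c_{i+1}-K^{-36}s_i$. By (15) and Lemma 4,

$$
|t^+-c_{i+1}|\le\Delta+2s_{i+1}+K\rho_{i+1}\le2K^{-36}s_i .
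$$

Both curves are $C$-Lipschitz in this chart, so $p$ is within $CK^{-36}$ of that point. Since $s\le K^{-37}s_i$, (P.4) shows the same for all of $Q(p,s)$. The flat therefore misses $Q(p,s)$. Lemma 3 gives a bypass with clearance $K^{-24}s\ge\theta s$.

**Case 3: (18) holds, and Case 2 does not apply.** By Steps 2 and 3, $s$ is passable for $\gamma_j$. By (15) and (18), $|t^+-\zeta_j|\le\mu s$, and $y=\gamma_j$ up to time $\zeta_j-\mu s$.

Put $s'=K^{-6}s$ and $t'=\zeta_j+s'$. By (P.1), $|y(t')-\gamma_j(t')|_s\le CK^{-6}$. Hence

$$
y(t')=\gamma_j(t')+e_{\xi_0}(t')\qquad\text{for some }\|\xi_0\|_\infty\le CK^{-6}.
$$

The cube of half-side $K^{-17}$ about $\xi_0$ lies in $\Xi$, so it contains an unblocked $\xi$. The mismatch $z=\gamma_j(t')+e_\xi(t')-y(t')$ satisfies

$$
|z|_{s'}\le K^{12}|z|_s\le2K^{-5}.
$$

By (P.2), let $e$ steer $z$ to zero on $[t',t'+s']$. Define the bypass to be

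$$
\gamma_j+e_\xi\ \text{ on }[\zeta_j-2s,t'],\qquad y+e\ \text{ on }[t',t'+s'],\qquad y\ \text{ elsewhere}.
$$

It is continuous, and the changes lie inside the window. The first part has level $a_1$, because it differs from $\bar x$ by a deviation of amplitude at most $\alpha$ and $t'\le t^-+2\tau$. The second part has level at most $a_1+\eta\le a$, by (P.3).

The first part has clearance at least $K^{-37}s$, by (13) and because $\xi$ is unblocked. From time $t'$ on, (9) gives $d_y\ge s'/(2K^2)$. On the second part, $\langle e\rangle\le s'\sqrt{2C_0K^{-5}}\le s'/(4K^2)$. So from $t'$ on, the bypass has clearance at least $K^{-8}s/4$. On the part of the window before $\zeta_j-2s$, (C.1) gives clearance at least $\theta s$.

The bypass thus has clearance at least $\theta s$ on the whole window, which proves (C.2). ∎
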